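# THE AVERAGE-CASE COMPLEXITY THRESHOLD OF NEAR-CLIFFORD VARIATIONAL CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The trainability of a variational quantum circuit is assessed at random parameters, so a matching hardness result should also hold at random parameters. We locate the boundary of such hardness for circuits of Clifford gates and $D$ Pauli rotations. Let each angle be drawn independently from a small interval of half-width $\sigma$, centered at distance $b$ from a Clifford angle. The deciding quantity is $b/\sigma^2$. If it is at most a small multiple of $1/\log D$, a classical algorithm estimates the cost of every such circuit, at the sampled angles, to root-mean-square error $\varepsilon$ in time $D^{O(\log(1/\varepsilon))}$. If it exceeds a large constant and $b\ge D^{-1+\Omega(1)}$, the same task is $\mathsf{BQP}$-hard, even on a line of qubits with a one-qubit observable and constant gradients. The main tool is a matrix inequality that replaces the orthogonality of Pauli paths, which fails when $b\neq0$.

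## 1 INTRODUCTION

Variational quantum algorithms minimize an expectation value over the angles of a parameterized circuit (Peruzzo et al., 2014; Mitarai et al., 2018). They usually start from random angles. If these are drawn from the whole circle, gradients can be exponentially small (McClean et al., 2018). A common remedy is to draw them from a small patch near a Clifford circuit. Shifted and asymmetric distributions have also been proposed (Kulshrestha et al., 2026).

Such remedies may remove the quantum advantage along with the plateau. Clifford circuits are classically simulable (Aaronson & Gottesman, 2004), and Cerezo et al. (2025) argue that known mechanisms for large gradients tend to make simulation possible. Meyer et al. (2026) conjectured an exception: a transition zone, beyond the width $D^{-1/2}$, where gradients are inverse polynomial and the cost is classically hard.

Anonymous (2026) proved a worst-case form of this conjecture. For every $0<r<1/2$, that work constructs a cost with inverse-polynomial gradient variance on $[-D^{-r},D^{-r}]^D$ and a $\mathsf{BQP}$-hard point inside this cube. Senge (2026) reports worst-case hardness for a hardware-efficient ansatz whenever $r<1$. A random initialization need not come near such points. Anonymous (2026) therefore asks for average-case hardness under a natural initialization, and for constructions with local circuits and observables.

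Existing average-case algorithms leave this question open. Lerch et al. (2024) obtain time $D^{O(\log(1/\varepsilon))}$ on patches centered at a Clifford point, provided the width is $O(D^{-1/2})$. Angrisani et al. (2024) obtain a similar time when the distribution of every layer is invariant under single-qubit Cliffords, which a small patch is not. Fontana et al. (2023) require physical noise. All three use the orthogonality of Pauli paths (see also Aharonov et al., 2023), and this property fails when the patch is moved off center.

**Our contributions.** We answer the question in both directions. For patches of half-width $\sigma=D^{-r}$ whose centers are within $b=D^{-\beta}$ of a Clifford point in each coordinate, we prove the following.

| Offset | Estimating the cost at a random point of the patch |
|---|---|
| $\beta>2r$ or $\beta\ge1$ | Classical time $D^{O(\log(1/\varepsilon))}$, for every circuit |
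| $\beta<\min\{2r,1\}$ | $\mathsf{BQP}$-hard at constant error, with constant gradients |

On the remaining line $\beta=2r<1$, the threshold lies between constant multiples of $\sigma^2/\log D$ and $\sigma^2$. Thus for $r<1/2$ a shift by a vanishing fraction of the width takes the problem from polynomial time to $\mathsf{BQP}$-hard. Widening a centered patch never does so.

The algorithm is the main contribution. It has the running time of Lerch et al. (2024), but it needs no $D^{-1/2}$ bound on the width and tolerates a nearly optimal offset. It has two new ingredients. The first is a random encoding that turns many small rotations into a product input whose non-identity Pauli components are effectively bounded away from one. The second is a function of the second-moment matrix that cannot increase under a slightly biased rotation.

Several other ingredients are known:

- A rotation with a linearly independent $X$-part can be absorbed into a fresh qubit (Fux et al., 2024; Liu & Clark, 2024). We randomize this step.
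- Truncation by weight and by coefficient is standard in Pauli propagation (Angrisani et al., 2024; Rudolph et al., 2025).
- Our hardness proof combines the splitting of $T$ gates in Anonymous (2026) with fault tolerance.
- Sufficiently noisy rotations are mixtures of Clifford channels, so certain averages over angles are classically computable (Hakkaku et al., 2021; Heyraud et al., 2023). Our task is to compute the cost at the particular angles drawn, which can be far from its average.

**Disclaimer.** The results concern initialization. They do not say that later optimization steps are simulable, and the hard circuits are not proposed as a practical ansatz.

## 2 NOTATIONS

For a signed Pauli string $G$, put $R_G(\theta)=e^{-\mathrm i\theta G/2}$. A Pauli-rotated Clifford (PRC) circuit on $N$ qubits is
$$U(\boldsymbol\theta)=R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,\qquad D\ge2,$$
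with Pauli strings $V_j$ and Clifford unitaries $W_j$. Its cost is $C(\boldsymbol\theta)=\langle0|U^\dagger HU|0\rangle$. Throughout, $H=\sum_ic_iP_i$ has $\mathrm{poly}(N)$ Pauli terms and $\sum_i|c_i|\le1$. The patch with offset $\mathbf b$ is $\mathcal P(\mathbf b,\sigma)=\mathbf b+[-\sigma,\sigma]^D$, with the uniform distribution. Multiples of $\pi/2$ can be absorbed into the $W_j$, so we measure offsets from $0$.

An algorithm *estimates $C$ on average to error* $\varepsilon\in(0,1/2]$ if, given the circuit, the distribution and a sample $\boldsymbol\theta$, it returns $\widehat C$ with
$$\|\widehat C-C\|_{L^2}:=\big(\mathbb E(\widehat C-C(\boldsymbol\theta))^2\big)^{1/2}\le\varepsilon .$$
The expectation includes the algorithm's coins. Our running times count arithmetic operations. QCA is the $\mathsf{BQP}$-complete problem of deciding whether a Clifford+$T$ circuit $Q$ accepts with probability at least $2/3$ or at most $1/3$. We put $\chi_Q=1$ in the first case and $\chi_Q=-1$ in the second.

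We use Pauli coordinates. A Hermitian operator $\varrho$ has the vector $x_P=\operatorname{tr}(P\varrho)$, and an observable $\sum_Po_PP$ has the value $\langle o,x\rangle$ on it. Conjugation by $R_G(\theta)$ acts on $x$ by an orthogonal matrix $\mathcal R_G(\theta)$. This matrix fixes the coordinates that commute with $G$. It splits the others into pairs $\{P,\pm\mathrm iGP\}$ and rotates each pair by $\pm\theta$. Observables evolve by $\mathcal R_G(\theta)^{\mathsf T}=\mathcal R_G(-\theta)$. The projections $\Pi_k$, $\Pi_{\le w}$ and $\Pi_{>w}$ select coordinates by Pauli weight.

## 3 CONSTRUCTION OF THE ESTIMATOR

### 3.1 BALANCED ANGLES

**Definition 3.1.** A random angle $\theta\in[-\pi/4,\pi/4]$, with $v=\mathbb E\sin^2\theta$, is *$\kappa$-balanced* if
$$|\mathbb E\sin\theta|\le\kappa v,\qquad|\mathbb E\sin2\theta|\le2\kappa v.\tag{1}$$

Note that $v\le1/2$ and that $-\theta$ is also $\kappa$-balanced.

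**Observation 3.2.** *If $|b|+\sigma\le\pi/4$, the uniform distribution on $[b-\sigma,b+\sigma]$ is $(4|b|/\sigma^2)$-balanced.*

*Proof.* See Appendix B.1. □

For the construction, fix
$$\kappa_D=\frac1{60\ln(2D)}\tag{2}$$
and let the $\theta_j$ be independent and $\kappa_D$-balanced. Put $v_j=\mathbb E\sin^2\theta_j$ and $p_j=2v_j\le1$. Gates with $v_j=0$ are the identity and are ignored.

By the triangle inequality it suffices to treat one Pauli term of $H$. Moving the Clifford gates to the end and into the observable, we may assume
$$U=R_{G_D}(\theta_D)\cdots R_{G_1}(\theta_1),\qquad C=\langle0|U^\dagger OU|0\rangle,$$
for signed Pauli strings $G_j$ and $O$. Let $g_j\in\mathbb F_2^N$ be the $X$-part of $G_j$, so that $G_j|0\rangle\propto|g_j\rangle$.

### 3.2 A RANDOM LOGICAL REGISTER

We draw a set $J\subseteq\{1,\dots,D\}$ independently of $\boldsymbol\theta$. Start from $J_0=\emptyset$ and process $j=1,\dots,D$.

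- If $g_j\in\operatorname{span}\{g_i:i\in J_{j-1}\}$, call gate $j$ *internal* and put $J_j=J_{j-1}$.
- Otherwise, with probability $p_j$ *open* it and put $J_j=J_{j-1}\cup\{j\}$. With probability $1-p_j$ *skip* it and put $J_j=J_{j-1}$.

Let $J=J_D$. Each opened gate contributes one logical qubit. For $J=\{j_1<\dots<j_m\}$ define
$$\Phi_J|a\rangle=G_{j_m}^{a_m}\cdots G_{j_1}^{a_1}|0\rangle,\qquad a\in\{0,1\}^m.\tag{3}$$

**Lemma 3.3.** *The map $\Phi_J$ is an isometry. Let $P$ be a signed Pauli string. If its $X$-part lies in $\operatorname{span}\{g_j:j\in J\}$, then $P\Phi_J=\Phi_JP'$ for a signed Pauli string $P'$ computable in polynomial time. Otherwise $\Phi_J^\dagger P\Phi_J=0$.*

*Proof.* See Appendix B.2. □

The *logical circuit* of $J$ has three parts.

- The qubit of an opened gate $j$ starts in the operator $\omega_j=\frac12(I+y_jY+z_jZ)$, which need not be positive, where
$$y_j=-\frac{\sin\theta_j}{p_j},\qquad z_j=1-\frac{1-\cos\theta_j}{p_j}.\tag{4}$$
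- Each internal gate $j$, in order, rotates by $\theta_j$ about $\Phi_{J_j}^\dagger G_j\Phi_{J_j}$. It acts only on qubits opened before $j$.
- The observable is $\Phi_J^\dagger O\Phi_J$.

In the coordinate order $I,X,Y,Z$, the input vector is
$$x_J=\bigotimes_{j\in J}u_j,\qquad u_j=(1,0,y_j,z_j).$$
Let $o_J$ be the coefficient vector of the observable after evolution back through the internal gates. It is a unit vector or zero. For fixed $J$, the vectors $o_J$ and $x_J$ depend on disjoint sets of angles.

**Proposition 3.4.** *For every $\boldsymbol\theta$, $\;C(\boldsymbol\theta)=\mathbb E_J\langle o_J,x_J\rangle$.*

*Proof.* See Appendix B.3. □

### 3.3 THE TRUNCATED ESTIMATOR

Set
$$w=\lceil7\ln(21/\varepsilon)\rceil,\qquad L=(2D+1)^w,\qquad\tau=\Big(\frac{\varepsilon}{3LD}\Big)^2.\tag{5}$$
One trial has three steps.

1. Draw $J$ and compute its logical circuit.
2. Evolve the observable back through the internal gates. After each gate, delete all coefficients of absolute value below $\tau$. Call the result $\widehat o_J$.
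3. Return $\widehat F_J=\langle\widehat o_J,\Pi_{\le w}x_J\rangle$.

The estimate $\widehat C$ is the mean of $\lceil9L/\varepsilon^2\rceil$ independent trials, all at the given $\boldsymbol\theta$. Weight is measured on the logical qubits and is truncated only in step 3.

## 4 ERROR BOUNDS WITHOUT PATH ORTHOGONALITY

### 4.1 A MONOTONE QUANTITY

Under symmetric angles, the diagonal of a second-moment matrix evolves by averaging, so its largest entry cannot grow. Under biased angles, off-diagonal entries feed into the diagonal. The following quantity controls that transfer.

**Theorem 4.1 (Monotonicity).** *Let $0<\kappa\le1/8$, $s=1/(1-3\kappa)$ and $q=1/(3\kappa)$. For a real positive semidefinite matrix $K$ indexed by Pauli strings, put*
$$\Psi(K)=\sum_P\big((K^s)_{PP}\big)^q,\tag{6}$$
*where $K^s$ is the matrix power. For every signed Pauli string $G$ and every $\kappa$-balanced $\theta$,*
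$$\Psi\big(\mathbb E\,\mathcal R_G(\theta)K\mathcal R_G(\theta)^{\mathsf T}\big)\le\Psi(K).$$

*Proof.* See Appendix B.4. □

**Corollary 4.2.** *Let $0<\kappa\le1/8$, and let $\mathcal R$ be a product of any number of matrices $\mathcal R_G(\theta)$ with independent $\kappa$-balanced angles. Let $x$ be a random vector independent of these angles, with $\max_P\mathbb Ex_P^2\le M_\infty$ and $\mathbb E\|x\|_2^2\le M_2$. Then for every $P$,*
$$\mathbb E(\mathcal Rx)_P^2\le M_\infty^{1-6\kappa}M_2^{6\kappa}.\tag{7}$$

*Proof.* See Appendix B.5. □

The bound does not depend on the number of rotations, even if their biases add up to many full turns.

### 4.2 AVERAGING OVER THE REGISTER

The entries $y_j$ have size about $v_j^{-1/2}$, so Eq. (7) gives no decay for $x_J$ itself. Averaging over $J$ reduces the fluctuations. Define
$$\widetilde u_j=\mathbb Eu_j+\sqrt{p_j}\,(u_j-\mathbb Eu_j)=(1,0,\widetilde y_j,\widetilde z_j),\qquad\widetilde x_J=\bigotimes_{j\in J}\widetilde u_j .$$

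**Lemma 4.3.** *For every $j$, $\mathbb E\widetilde y_j^2\le2/3$ and $\mathbb E\widetilde z_j^2\le2/3$. For every $w$,*
$$\mathbb E_{\boldsymbol\theta}\big(\mathbb E_J\langle o_J,\Pi_{>w}x_J\rangle\big)^2\le\mathbb E_J\mathbb E_{\boldsymbol\theta}\langle o_J,\Pi_{>w}\widetilde x_J\rangle^2.\tag{8}$$

*Proof.* See Appendix B.6. □

**Proposition 4.4 (Weight tail).** *For every integer $w\ge0$,*
$$\big\|\mathbb E_J\langle o_J,\Pi_{>w}x_J\rangle\big\|_{L^2}\le7\,(3/4)^{w/2}.$$

*Proof.* See Appendix B.7. □

### 4.3 THE SIMULATION THEOREM

**Theorem 4.5.** *For every PRC cost with independent $\kappa_D$-balanced angles, $\widehat C$ estimates $C$ on average to error $\varepsilon$ in time $\mathrm{poly}(N)\,D^{O(\log(1/\varepsilon))}$. Each derivative $\partial_{\theta_j}C$ can be estimated with the same guarantees.*

*Proof.* See Appendix B.8. □

Without bias, neither small angles nor independent magnitudes are needed.

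**Corollary 4.6.** *The same error and running time are achievable for every distribution on $\mathbb R^D$ that is invariant under changing the sign of any one coordinate.*

*Proof.* See Appendix B.9. □

## 5 A CLASSICALLY HARD PATCH WITH CONSTANT GRADIENTS

About $1/b$ rotations of mean $b$ add up to a $T$ gate. The total angle then has variance of order $\sigma^2/b$. Once this is a small constant, the circuit can correct the randomness of its own initialization. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 5.1 (Average-case hardness).** *There is an absolute constant $A$ with the following property. Fix $\gamma\in(0,1]$ and positive polynomial-time computable sequences $b=b_D$ and $\sigma=\sigma_D$ such that, for all large $D$,*
$$\max\{A\sigma^2,\;D^{-1+\gamma}\}\le b\le1/A.\tag{9}$$
*A deterministic polynomial-time map sends each* QCA *instance $Q$ to a PRC circuit of one-qubit rotations and nearest-neighbor Clifford gates on a line, with $H=(X+Z)/2$ on one qubit. With probability at least $0.99$ over $\boldsymbol\theta\in\mathcal P(b\mathbf 1,\sigma)$,*
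$$\chi_Q\,C(\boldsymbol\theta)\ge\tfrac14\qquad\text{and}\qquad\chi_Q\,\partial_{\theta_D}C(\boldsymbol\theta)\ge\tfrac14.\tag{10}$$
*Moreover, $\operatorname{Var}(\partial_{\theta_D}C)=\Omega(\sigma^2)$. If a classical polynomial-time algorithm estimates $C$ or $\partial_{\theta_D}C$ on average to error $1/10$ on this family, then $\mathsf{BQP}\subseteq\mathsf{BPP}$.*

*Proof.* See Appendix B.10. □

The angles are independent and identically distributed, and their distribution depends on $Q$ only through $D$.

## 6 MAIN RESULT

**Theorem 6.1.** *Consider estimating a PRC cost, or one of its partial derivatives, on average over $\mathcal P(\mathbf b,\sigma)$.*

1. *If $\sigma\le3/4$ and $\|\mathbf b\|_\infty\le\sigma^2/(240\ln(2D))$, error $\varepsilon$ is classically achievable for every circuit in time $\mathrm{poly}(N)\,D^{O(\log(1/\varepsilon))}$. The same holds for every $\sigma$ if $\|\mathbf b\|_1\le1$.*
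2. *If $\mathbf b=b\mathbf 1$ with $b$ and $\sigma$ as in Theorem 5.1, achieving error $1/10$ is $\mathsf{BQP}$-hard. The hard circuits are geometrically local and have a one-qubit observable. They have a gradient component with second moment $\Omega(1)$ and variance $\Omega(\sigma^2)$.*
3. *Fix positive rationals $r$ and $\beta$, and let $\sigma=D^{-r}$. If $\beta>2r$ or $\beta\ge1$, the running time in item 1 holds whenever $\|\mathbf b\|_\infty\le D^{-\beta}$. If $\beta<\min\{2r,1\}$, item 2 holds for $\mathbf b=D^{-\beta}\mathbf 1$.*

*Proof.* See Appendix B.11. □

**Remark.** Take $N=\mathrm{poly}(D)$. In the regime of item 1, constant accuracy takes polynomial time. Any inverse-polynomial gradient can be resolved to a vanishing fraction of its standard deviation in time $D^{O(\log D)}$. A transition zone in the sense of Meyer et al. (2026) can therefore be at most quasi-polynomially hard on average on these patches. For $r<1/2$, an offset of $AD^{-2r}$ gives one that is $\mathsf{BQP}$-hard on average.

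## 7 LIMITATIONS

A factor of order $\log D$ separates the two sides of the threshold. Improving Corollary 4.2 alone cannot remove it. Rotate each of $n$ qubits about $X$ by an angle $\pm\pi/4$ with $\mathbb E\sin2\theta=\kappa/\sqrt2$. A suitable sign vector $x$ on $\{Y,Z\}^n$ has $M_\infty=1$, $M_2=2^n$ and $\mathbb E(\mathcal Rx)_{Z\cdots Z}^2=(1+\kappa/\sqrt2)^n$. The exponent of $M_2$ must therefore be of order $\kappa$.

For hardness of the specific form (10), the threshold is sharp up to a constant. A $\frac12$-balanced angle has $|\mathbb E\cos\theta|+|\mathbb E\sin\theta|\le\sqrt{1-v}+v/2\le1$. Its averaged rotation is then a mixture of Clifford rotations, so $\mathbb EC$ can be estimated by sampling. Since Eq. (10) makes $\mathbb EC$ reveal $\chi_Q$, it cannot hold with $\sigma\le1/2$ and $b\le\sigma^2/8$ unless $\mathsf{BQP}\subseteq\mathsf{BPP}$.

The algorithm needs a stabilizer input, Clifford fixed gates and unshared parameters. Lerch et al. (2024) allow more general inputs, and Angrisani et al. (2024) also allow more general gates and observables. Our constants are large and have not been optimized. We do not know whether inverse-polynomial accuracy is possible in polynomial time.

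## 8 CONCLUSION

On a wide near-Clifford patch, average-case complexity is governed by the ratio of the offset to the variance. Below the threshold, every PRC cost can be estimated classically at typical points, even if the patch contains $\mathsf{BQP}$-hard points. Above it, typical points can be $\mathsf{BQP}$-hard and have constant gradients. The main remaining questions are the logarithmic gap and the complexity along optimization trajectories, where the angles become dependent.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

## REPRODUCIBILITY STATEMENT

No numerical evidence is used. Appendix A states the two quoted results, and Appendix B contains the proofs.

## A PRELIMINARIES

**Fact A.1 (Bhatia, 1997, Chapter V).** *For $1\le s\le2$, the map $K\mapsto K^s$ is convex on positive semidefinite matrices, in the semidefinite order.*

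**Fact A.2 (Threshold theorem; Aharonov & Ben-Or, 2008, Sections 7–9 of the arXiv version).** *There is a constant $\delta_0>0$ with the following property. Every Clifford+$T$ circuit with one output bit can be compiled in polynomial time into a Clifford+$T$ circuit with fresh $|0\rangle$ ancillas and no intermediate measurements. Suppose each compiled gate is replaced by any channel on the same qubits within diamond distance $\delta_0$. Then an iterated majority vote of designated output bits is within total variation distance $10^{-4}$ of the ideal output bit.*

## B ADDITIONAL STATEMENTS AND PROOFS

### B.1 Proof of Observation 3.2

Write $\theta=b+\xi$ with $\xi$ symmetric. For $k=1,2$,
$$|\mathbb E\sin k\theta|=|\sin(kb)\,\mathbb E\cos k\xi|\le k|b|.$$
On $[-\pi/4,\pi/4]$ we have $\sin^2\theta\ge8\theta^2/\pi^2$. Hence $v\ge8\sigma^2/(3\pi^2)\ge\sigma^2/4$, and Eq. (1) follows. □

### B.2 Proof of Lemma 3.3

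Write $\Gamma(a)$ for the product in Eq. (3). The opened vectors $g_j$ are linearly independent. The vectors $\Gamma(a)|0\rangle$ are therefore, up to phases, the distinct basis states labeled by their span. This proves the first and last claims.

Suppose the $X$-part of $P$ is $\sum_ia'_ig_{j_i}$. Then $P|0\rangle=c\,\Gamma(a')|0\rangle$ for a phase $c$. The $G_j$ square to $I$, and any two Pauli strings commute or anticommute. Thus $P\Gamma(a)=\pm\Gamma(a)P$ and $\Gamma(a)\Gamma(a')=\pm\Gamma(a+a')$, where both signs are characters of $a\in\mathbb F_2^m$. It follows that
$$P\Phi_J|a\rangle=c\,(-1)^{h\cdot a}\,\Phi_J|a+a'\rangle$$
for some $h\in\mathbb F_2^m$. So $P'=cX^{a'}Z^h$. This operator equals $\Phi_J^\dagger P\Phi_J$, so it is Hermitian. Gaussian elimination and Pauli multiplication give $a'$, $h$ and $c$. □

### B.3 Proof of Proposition 3.4

Let $\varrho_j$ be the logical operator on the qubits of $J_j$ after $j$ gates, with $\varrho_0=1$. Put $\rho_j=\Phi_{J_j}\varrho_j\Phi_{J_j}^\dagger$. We claim that, for fixed $\boldsymbol\theta$,
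$$\mathbb E[\rho_j\mid J_{j-1}]=R_{G_j}(\theta_j)\,\rho_{j-1}\,R_{G_j}(\theta_j)^\dagger.\tag{11}$$
For an internal gate this follows from Lemma 3.3.

Otherwise let $\Phi=\Phi_{J_{j-1}}$ and $\Phi'=\Phi_{J_{j-1}\cup\{j\}}$. By Eq. (3), for every logical vector $\psi$,
$$\Phi'(\psi\otimes|0\rangle)=\Phi\psi,\qquad\Phi'(\psi\otimes R_X(\theta_j)|0\rangle)=R_{G_j}(\theta_j)\Phi\psi .$$
By Eq. (4),
$$R_X(\theta_j)|0\rangle\langle0|R_X(\theta_j)^\dagger=\tfrac12(I-\sin\theta_j\,Y+\cos\theta_j\,Z)=(1-p_j)|0\rangle\langle0|+p_j\omega_j .$$
Tensor this identity with $\varrho_{j-1}$ and conjugate by $\Phi'$. The two terms on the right correspond to skipping and opening, which proves Eq. (11).

Hence $\mathbb E_J\rho_D=U|0\rangle\langle0|U^\dagger$. No gate touches a logical qubit before it is opened, so all the $\omega_j$ may be prepared at the start. Therefore $\operatorname{tr}(O\rho_D)=\langle o_J,x_J\rangle$. □

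### B.4 Proof of Theorem 4.1

Here $1<s\le8/5$ and $q\ge8/3$. We begin with a scalar inequality. Put $h(t)=(1+t)^q+(1-t)^q$.

**Lemma B.1.** *Let $a^2+c^2\le1$ and $\xi=a\cos2\theta+c\sin2\theta$, where $\theta$ is $\kappa$-balanced. Then*
$$\big(\mathbb E(1+\xi)^{1/s}\big)^{sq}+\big(\mathbb E(1-\xi)^{1/s}\big)^{sq}\le h(a).\tag{12}$$

*Proof.* Let $\alpha=1/s$, so that $1-\alpha=1/q$. On $(0,2]$, the second derivative of $t^\alpha$ is at most $-\alpha2^{\alpha-2}/q$. A random variable $\Xi\in[0,2]$ therefore satisfies
$$\mathbb E\,\Xi^\alpha\le(\mathbb E\,\Xi)^\alpha-\frac{\alpha2^\alpha}{8q}\operatorname{Var}\Xi\le(\mathbb E\,\Xi)^\alpha\exp\Big(-\frac{\alpha\operatorname{Var}\Xi}{8q}\Big).$$
Apply this to $\Xi=1\pm\xi$ and put $\mu=\mathbb E\xi$. The left side of Eq. (12) is at most
$$h(\mu)\,e^{-\operatorname{Var}(\xi)/8}.\tag{13}$$
The function $h$ is even, and it increases on $[0,1]$. So we may assume $|\mu|>|a|$.

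We have $\mu=(1-2v)a+c\,\mathbb E\sin2\theta$, and hence
$$|\mu|\le(1-2v)|a|+2v\,\kappa|c| .$$
The right side is a convex combination of $|a|$ and $\kappa|c|$. Consequently
$$|a|<\kappa|c|,\qquad\mu^2-a^2\le2v\kappa^2c^2,\qquad|\mu-a|\le4v\kappa|c| .\tag{14}$$

For $0\le t<1$, we have $h(t)\ge(1+t)^{q-1}+(1-t)^{q-1}$. Since $\tanh$ is concave on $[0,\infty)$ and $q\ge2$,
$$\frac{h'(t)}{h(t)}\le q\tanh\big((q-1)\operatorname{artanh}t\big)\le q(q-1)t .$$
Integrating from $|a|$ to $|\mu|$ and using Eq. (14) gives
$$\ln\frac{h(\mu)}{h(a)}\le q^2\kappa^2vc^2=\frac{vc^2}9.\tag{15}$$

It remains to bound the variance from below. We have $\xi-a=2\sin\theta\,(c\cos\theta-a\sin\theta)$. Since $|\theta|\le\pi/4$ and $|a|<\kappa|c|$, the bracket has absolute value at least $(1-\kappa)|c|/\sqrt2$. Using $\kappa\le1/8$ and $v\le1/2$,
$$\operatorname{Var}\xi=\mathbb E(\xi-a)^2-(\mu-a)^2\ge2(1-\kappa)^2vc^2-16v^2\kappa^2c^2\ge vc^2 .$$
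Together with Eq. (15), this bounds the quantity (13) by $h(a)$. □

*Proof of Theorem 4.1.* Fix $P$ and put $f(K)=(K^s)_{PP}$. This function is nonnegative and homogeneous of degree $s$, and it is convex by Fact A.1.

Its root $f^{1/s}$ is also convex. To see this, take $\lambda_i>f(K_i)^{1/s}$ for $i=1,2$. The matrix $(K_1+K_2)/(\lambda_1+\lambda_2)$ is a convex combination of the $K_i/\lambda_i$, so $f$ is at most one on it. Hence $f^{1/s}$ is subadditive, and it is homogeneous of degree one.

Write $\mathcal R=\mathcal R_G(\theta)$, $K'=\mathbb E\,\mathcal RK\mathcal R^{\mathsf T}$ and $B=K^s$. Since $\mathcal R$ is orthogonal, Jensen's inequality for $f^{1/s}$ gives
$$(K'^s)_{PP}\le\Big(\mathbb E\big[(\mathcal RB\mathcal R^{\mathsf T})_{PP}^{1/s}\big]\Big)^s.\tag{16}$$
If $P$ commutes with $G$, the right side is $B_{PP}$.

For a rotated pair, write the principal block of $B$ as
$$\lambda\begin{pmatrix}1+a&c\\c&1-a\end{pmatrix},\qquad\lambda\ge0,\quad a^2+c^2\le1 .$$
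This is possible because $B$ is positive semidefinite. Up to the sign of $c$, the corresponding diagonal entries of $\mathcal RB\mathcal R^{\mathsf T}$ are $\lambda(1\pm\xi)$. By Eqs. (16) and (12), the pair contributes at most $\lambda^qh(a)$ to $\Psi(K')$. This is exactly its contribution to $\Psi(K)$. Summing over all pairs and fixed coordinates proves the theorem. □

### B.5 Proof of Corollary 4.2

We may take $M_\infty$ and $M_2$ to be the exact values, so that $M_\infty\le M_2$. Let $K_0=\mathbb Exx^{\mathsf T}$ and $K=\mathbb E(\mathcal Rx)(\mathcal Rx)^{\mathsf T}$. By independence, Theorem 4.1 applies gate by gate, so $\Psi(K)\le\Psi(K_0)$.

Since $\operatorname{tr}K_0=M_2$, we have $K_0^s\preceq M_2^{s-1}K_0$. Thus
$$\Psi(K_0)\le M_2^{q(s-1)}\,M_\infty^{q-1}M_2 .$$
Scalar Jensen in an eigenbasis of $K$ gives $(K_{PP})^s\le(K^s)_{PP}\le\Psi(K)^{1/q}$. Therefore
$$K_{PP}\le M_\infty^{\nu}M_2^{1-\nu},\qquad\nu=\frac{1-1/q}{s}=(1-3\kappa)^2\ge1-6\kappa .$$
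As $M_\infty\le M_2$, Eq. (7) follows. □

### B.6 Proof of Lemma 4.3

Omit the index $j$ and recall that $p=2v$. By Eq. (1),
$$\mathbb E\widetilde y^2=(\mathbb Ey)^2+p\operatorname{Var}y\le\frac{\kappa_D^2}4+\frac12\le\frac23 .$$
For $|\theta|\le\pi/4$ we have $\frac12\sin^2\theta\le1-\cos\theta\le\frac35\sin^2\theta$ and $\sin^2\theta\le\frac12$. Hence $0\le\mathbb Ez\le3/4$ and
$$p\operatorname{Var}z\le\frac{\mathbb E(1-\cos\theta)^2}{2v}\le\frac9{100}.$$
So $\mathbb E\widetilde z^2\le9/16+9/100\le2/3$.

For Eq. (8), we replace the factors one at a time. Let $x_J^{(t)}$ have the factor $\widetilde u_j$ for $j\le t$ and $u_j$ for $j>t$. Put
$$E_t=\mathbb E\Big[\big(\mathbb E\big[\langle o_J,\Pi_{>w}x_J^{(t)}\rangle\,\big|\,J_t,\boldsymbol\theta\big]\big)^2\Big].$$
The two sides of Eq. (8) are $E_0$ and $E_D$, so it suffices to show $E_{t-1}\le E_t$.

Fix $J_{t-1}$ and all angles except $\theta_t$. If gate $t$ is internal, the contributions to $E_{t-1}$ and $E_t$ agree.

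Otherwise, average over the later choices in $J$. If $t$ is skipped, the result is a number $a_0$. If $t$ is opened, the result is a linear function $\ell$ of the tensor factor at $t$. Neither $a_0$ nor $\ell$ depends on $\theta_t$, because $o_J$ involves only internal angles. The contribution to $E_{t-1}$ is
$$\mathbb E\big((1-p_t)a_0+p_t\ell(u_t)\big)^2=\big((1-p_t)a_0+p_t\ell(\mathbb Eu_t)\big)^2+p_t^2\operatorname{Var}\ell(u_t).$$
The contribution to $E_t$ is
$$(1-p_t)a_0^2+p_t\,\mathbb E\,\ell(\widetilde u_t)^2=(1-p_t)a_0^2+p_t\ell(\mathbb Eu_t)^2+p_t^2\operatorname{Var}\ell(u_t).$$
The first is at most the second, by convexity of the square. □

### B.7 Proof of Proposition 4.4

Fix $J$ with $o_J\ne0$, and let $\mathcal R$ be the product of its internal rotations. Up to sign, $\langle o_J,\Pi_k\widetilde x_J\rangle$ is one fixed coordinate of $\mathcal R\,\Pi_k\widetilde x_J$. The vector $\widetilde x_J$ is independent of $\mathcal R$ and has independent factors.

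By Lemma 4.3, every coordinate of $\Pi_k\widetilde x_J$ has second moment at most $(2/3)^k$. At most $(2D)^k$ coordinates are not identically zero. Corollary 4.2 and Eq. (2) give
$$\mathbb E_{\boldsymbol\theta}\langle o_J,\Pi_k\widetilde x_J\rangle^2\le(2/3)^k(2D)^{6\kappa_Dk}=\big(\tfrac23e^{1/10}\big)^k\le(3/4)^k .$$
By the triangle inequality, for every fixed $J$,
$$\|\langle o_J,\Pi_{>w}\widetilde x_J\rangle\|_{L^2}\le\sum_{k>w}(3/4)^{k/2}\le7(3/4)^{w/2}.$$
Now apply Eq. (8). □

### B.8 Proof of Theorem 4.5

By Proposition 3.4,
$$\widehat C-C=\big(\widehat C-\mathbb E_J\widehat F_J\big)+\mathbb E_J\langle\widehat o_J-o_J,\Pi_{\le w}x_J\rangle-\mathbb E_J\langle o_J,\Pi_{>w}x_J\rangle.\tag{17}$$
We bound each term by $\varepsilon/3$ in $L^2$. For the last term, this follows from Proposition 4.4 and Eq. (5).

*Sampling error.* A set $\Lambda$ of gates is contained in $J$ with probability at most $\prod_{j\in\Lambda}p_j$. Also, $p_j\mathbb E(y_j^2+z_j^2)\le\mathbb E(\widetilde y_j^2+\widetilde z_j^2)\le4/3$. Therefore
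$$\mathbb E_{J,\boldsymbol\theta}\|\Pi_{\le w}x_J\|_2^2\le\sum_{|\Lambda|\le w}(4/3)^{|\Lambda|}\le L.\tag{18}$$
Since $\|\widehat o_J\|_2\le1$, we get $\mathbb E\widehat F_J^2\le L$. The trials are independent given $\boldsymbol\theta$. So the first term of Eq. (17) has second moment at most $\varepsilon^2/9$.

*Deleted coefficients.* Fix $J$, and let $\mathcal R_1,\dots,\mathcal R_n$ be its internal rotations in time order. Let $d_l$ be the vector deleted just after $\mathcal R_l^{\mathsf T}$ is applied. Then
$$o_J-\widehat o_J=\sum_{l=1}^n\mathcal R_1^{\mathsf T}\cdots\mathcal R_{l-1}^{\mathsf T}d_l .$$
The vector $d_l$ depends only on $\mathcal R_l,\dots,\mathcal R_n$. It satisfies $\|d_l\|_\infty\le\tau$ and $\|d_l\|_2\le1$. By Corollary 4.2, each coordinate of each summand has second moment at most $\tau^{2(1-6\kappa_D)}\le\tau$. Hence $\mathbb E_{\boldsymbol\theta}(o_J-\widehat o_J)_P^2\le D^2\tau$ for every $P$.

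The vector $\Pi_{\le w}x_J$ is supported on a fixed set of at most $L$ coordinates, and it is independent of $o_J-\widehat o_J$. By Cauchy–Schwarz,
$$\mathbb E_{\boldsymbol\theta}\langle\widehat o_J-o_J,\Pi_{\le w}x_J\rangle^2\le LD^2\tau\;\mathbb E_{\boldsymbol\theta}\|\Pi_{\le w}x_J\|_2^2 .$$
Average over $J$ and use Jensen's inequality and Eq. (18). The middle term of Eq. (17) has second moment at most $L^2D^2\tau=\varepsilon^2/9$.

*Running time.* A truncated vector has norm at most one, so it has at most $\tau^{-2}$ nonzero entries. The total time is thus polynomial in $N$, $D$, $L$ and $1/\varepsilon$. This is $\mathrm{poly}(N)D^{O(\log(1/\varepsilon))}$.

*Derivatives.* The parameter-shift rule (Mitarai et al., 2018) gives
$$\partial_{\theta_j}C(\boldsymbol\theta)=\tfrac12\big[C(\boldsymbol\theta+\tfrac\pi2e_j)-C(\boldsymbol\theta-\tfrac\pi2e_j)\big].$$
Each shift inserts a Clifford gate, so both terms are PRC costs at $\boldsymbol\theta$. □

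### B.9 Proof of Corollary 4.6

Treat one Pauli term and condition on the magnitudes $|\theta_j|$, which the algorithm knows. Write $\theta_j=\chi_j(k_j\pi/2+\varphi_j)$ with $k_j\in\mathbb Z$, $|\varphi_j|\le\pi/4$ and independent uniform signs $\chi_j$. Up to a phase,
$$R_{V_j}(\theta_j)=V_j^{\,k_j(1-\chi_j)/2}\,R_{V_j}(\chi_j\varphi_j)\,R_{V_j}(k_j\pi/2).$$
Absorb the last factor into $W_j$, and move the first factor to the end of the circuit. It remains a Pauli string and can only reverse the signs of later angles and of the observable. Hence
$$C(\boldsymbol\theta)=\pm C'(\chi'_1\varphi_1,\dots,\chi'_D\varphi_D).$$
Here the overall sign is efficiently computable, and the PRC cost $C'$ depends only on the magnitudes. Each ratio $\chi'_j/\chi_j$ is an efficiently computable function of $\chi_1,\dots,\chi_{j-1}$. So the $\chi'_j$ are again independent and uniform. The new angles are $0$-balanced, and Theorem 4.5 applies. Derivatives follow from the parameter-shift rule as before. □

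### B.10 Proof of Theorem 5.1

Put $\delta=\min\{\delta_0,1/20000\}$ and $A=\delta^{-2}$.

*Step 1: a $T$ gate from random angles.* Choose an integer $n_T$ with $|n_Tb-\pi/4|\le b$. Then $n_T\le1/b$. A block of $n_T$ consecutive $Z$ rotations has total angle $\pi/4+\Delta$, where by Eq. (9)
$$\mathbb E\Delta^2\le b^2+\frac{n_T\sigma^2}3\le\frac1{A^2}+\frac1{3A}\le\delta^2 .$$
The channel of $R_Z(\Delta)$ is within diamond distance $|\Delta|$ of the identity. The averaged block is therefore within $\delta$ of the $T$ gate. For $T^\dagger$, follow a block by the Clifford gate $S^\dagger$.

Different blocks use independent angles. Averaging a circuit over $\boldsymbol\theta$ is thus the same as replacing each block by its averaged channel. In Steps 2 and 3, probabilities refer to this averaged circuit, whose Clifford gates are exact.

*Step 2: the protected computation.* Amplify $Q$ to error $10^{-4}$ and compile it using Fact A.2. The iterated majority of the designated bits is then correct except with probability $2\cdot10^{-4}$.

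*Step 3: a single output qubit.* We compute that majority inside the circuit by the method of von Neumann (1956). It has an efficiently constructible formula of logarithmic depth over NOT and two-input AND.

NOT, XOR and copying of bits are Clifford operations, so they are exact. To compute an AND, copy the inputs to fresh qubits and apply a Toffoli gate with a fresh target. Then copy the target to another fresh qubit, and never use the three Toffoli qubits again. All wires may then be treated as classical bits. A Toffoli gate uses seven $T$ or $T^\dagger$ gates. So each AND errs with probability at most $7\delta$, independently given its inputs.

Replace each AND of the formula, recursively, by three copies on disjoint qubits, each with its own copies of the two subformulas. Combine the three results by the majority $a_1a_2\oplus a_2a_3\oplus a_3a_1$. Condition on the input bits of the formula, so that the three copies are independent. If each subformula errs with probability at most $28\delta$, the combined result errs with probability at most
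$$3(56\delta+7\delta)^2+21\delta\le28\delta .$$
By induction, this bound holds at the output. The size grows by a constant factor per level, so it remains polynomial.

The output qubit is now wrong with probability at most $2\cdot10^{-4}+28\delta\le1/600$. Flip it, so that $|0\rangle$ means acceptance, and copy it once more. For every $\boldsymbol\theta$, its Bloch vector then has the form $(0,0,\zeta(\boldsymbol\theta))$, and $\mathbb E[1-\chi_Q\zeta]\le1/300$. By Markov's inequality, $\chi_Q\zeta\ge2/3$ with probability at least $0.99$.

*Step 4: cost and gradient.* Apply $R_Y(\theta_D)$ to the output qubit and measure $H=(X+Z)/2$ there. Then
$$C=\frac\zeta2(\cos\theta_D+\sin\theta_D),\qquad\partial_{\theta_D}C=\frac\zeta2(\cos\theta_D-\sin\theta_D).$$
Eq. (9) gives $|\theta_D|\le b+\sigma\le2/A$. Both brackets are therefore at least $3/4$, which proves Eq. (10). Since $\zeta$ is independent of $\theta_D$,
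$$\operatorname{Var}(\partial_{\theta_D}C)\ge\tfrac14\,\mathbb E[\zeta^2]\operatorname{Var}(\cos\theta_D-\sin\theta_D)=\Omega(\sigma^2).$$

*Step 5: size and reduction.* The Clifford+$T$ circuit of Steps 2 and 3 does not depend on $D$. Let $t$ be its number of gates. Choose a polynomially bounded $D\ge(2t)^{1/\gamma}$ that is large enough for Eq. (9). The blocks use at most $tD^{1-\gamma}\le D/2$ parameters. Assign the unused parameters to rotations of an idle qubit. Inserting SWAP gates, which are exact Clifford gates, places the circuit on a line.

Suppose an estimator has root-mean-square error at most $1/10$. It errs by $1/4$ or more with probability at most $0.16$. Sample $\boldsymbol\theta$, to as many bits as the estimator reads, and return the sign of the estimate. By Eq. (10), this equals $\chi_Q$ with probability at least $0.83$. Hence QCA is in $\mathsf{BPP}$. □

### B.11 Proof of Theorem 6.1

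Under the first hypothesis of item 1, $|b_j|+\sigma\le\pi/4$ and $4|b_j|/\sigma^2\le\kappa_D$ for every $j$. Observation 3.2 and Theorem 4.5 give the claim.

Now suppose $\|\mathbf b\|_1\le1$. We remove the offset by quasiprobability sampling (Pashayan et al., 2015; Bennink et al., 2017). For each gate,
$$\mathcal R(b_j)=\tfrac{1+\cos b_j}2\,\mathcal R(0)+\tfrac{1-\cos b_j}2\,\mathcal R(\pi)+\tfrac{\sin b_j}2\,\mathcal R(\tfrac\pi2)-\tfrac{\sin b_j}2\,\mathcal R(-\tfrac\pi2).$$
The absolute values of the coefficients sum to $1+|\sin b_j|$. Writing $\boldsymbol\theta=\mathbf b+\boldsymbol\xi$, we obtain
$$C(\boldsymbol\theta)=\lambda\,\mathbb E_{\mathbf c}\big[\operatorname{sgn}(\mathbf c)\,C(\mathbf c+\boldsymbol\xi)\big],\qquad\lambda=\prod_j(1+|\sin b_j|)\le e .$$
Here $\mathbf c\in(\frac\pi2\mathbb Z)^D$ has a product distribution, and $\operatorname{sgn}(\mathbf c)$ is the sign of the product of the chosen coefficients.

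Each $C(\mathbf c+\cdot)$ is a PRC cost, and $\boldsymbol\xi$ is sign-symmetric. Draw $\lceil36/\varepsilon^2\rceil$ samples of $\mathbf c$, and estimate each resulting cost to error $\varepsilon/6$ by Corollary 4.6. Sampling and estimation each contribute at most $e\varepsilon/6$ in $L^2$, so the total error is below $\varepsilon$. Derivatives again follow from the parameter-shift rule. This proves item 1.

Item 2 is Theorem 5.1.

For item 3, bounded values of $D$ can be handled exactly by expanding the observable into at most $2^D$ Pauli strings per term. For large $D$ there are three cases.

- If $\beta>2r$, the first hypothesis of item 1 holds.
- If $\beta\ge1$, then $\|\mathbf b\|_1\le1$.
- If $\beta<\min\{2r,1\}$, then Eq. (9) holds with $b=D^{-\beta}$ and $\gamma=1-\beta$. □
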